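# Minimax-Optimal Differentially Private Latent Dirichlet Allocation Using a Rescaled Spectral Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time $(\epsilon,\delta)$-differentially private algorithm for learning Latent Dirichlet Allocation (LDA), with a lower bound that matches it for large vocabularies. Suppose that there are $N$ documents of length $L$, a vocabulary of $d$ words, and $k$ topics of comparable weight. Let $a=\alpha_0+1$, where $\alpha_0$ is the Dirichlet concentration, and let $\lambda$ be the frequency-rescaled conditioning of the topics. Once $d/L$ and $N$ exceed explicit polynomial thresholds, the minimax $\ell_1$ error per topic is, up to logarithmic factors,

$$
\Big(\sqrt a+\frac a{\sqrt{\lambda L}}\Big)\sqrt{\frac{dk}{NL}}\;+\;\Big(\sqrt a+\frac a{\sqrt{\lambda L}}+\frac a{\lambda L}\Big)\frac{dk}{\epsilon N\sqrt L}.
$$

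The algorithm needs neither anchor words nor a gap between tensor eigenvalues. For well-conditioned topics spread over the vocabulary, its privacy error is smaller than the bound of DeCarolis, Ram, Esmaeili, Wang and Huang by a factor of $\sqrt{dL}$. A variant has $\ell_2$ error that depends on $d$ only through logarithms.

## 1 Introduction

A topic model summarizes a corpus by a few distributions over words. In LDA [5], each document mixes these distributions in proportions drawn from a Dirichlet prior. When the topics are linearly independent, spectral algorithms recover them from the co-occurrences of pairs and triples of words [1, 2].

Published topics can reveal the contents of individual documents. DeCarolis et al. [8] therefore made the spectral algorithm differentially private (DP), and proved utility bounds for four placements of the noise. For a fixed prior, and up to logarithms, the best of their bounds on the $\ell_2$ loss due to privacy is

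$$
\frac{\sqrt{\sigma_1}}{\epsilon N}\Big(\frac{\sqrt d}{\sigma_k}+\frac1{\gamma_s\,\sigma_k^{3/2}}\Big).\tag{1}
$$

Here $\sigma_i$ are the singular values of the second LDA moment, and $\gamma_s$ is proportional to the smallest gap between eigenvalues of the whitened third moment.

This bound has three limitations. For topics spread over the vocabulary, it exceeds the norm of a topic unless $N\gtrsim d^{3/2}/\epsilon$. It does not improve with document length. Finally, the population value of $\gamma_s$ is zero for every symmetric prior.

We have two **goals**: **(1)** to remove these limitations with an efficient algorithm, and **(2)** to determine the smallest error that any private algorithm can achieve.

**Summary of Contributions**

**(1)** After each word is rescaled by its frequency, every topic matrix satisfies an incoherence bound. We use this to obtain statistics whose sensitivity decreases with $L$ (Theorem 4).

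**(2)** We give a private spectral algorithm with $\ell_1$ and $\ell_2$ guarantees relative to the true parameters (Theorem 10). To get the optimal dependence on $\alpha_0$ and $\lambda$, it clips on a nested sequence of subspaces.

**(3)** We prove a lower bound for all private estimators (Theorem 11). For large vocabularies the bounds agree, up to logarithms, simultaneously in $N,d,k,L,\alpha_0,\lambda$ and $\epsilon$ (Corollary 12). For example, take balanced, well-conditioned topics, bounded $\alpha_0$, and $L\le d/k$. The number of documents needed for small $\ell_1$ error $\eta$ is then

$$
\tilde\Theta\Big(\frac{dk}{\eta^2L}+\frac{dk}{\epsilon\eta\sqrt L}\Big).
$$

**(4)** For $\ell_2$ error, we remove the polynomial dependence on $d$ altogether (Corollary 13).

## 2 Related Work

The closest work is [8]. We know of no later improvement of its recovery guarantees, and of no minimax lower bound for private LDA. Private variational inference [19] and Gibbs sampling [24] have been evaluated experimentally. Private tensor decomposition is studied in [11, 23]. The analysis in [23] uses incoherence, and [8] questions whether that assumption is appropriate for topic models.

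Without privacy, optimal rates are known under anchor-word assumptions [4, 14]. For fixed $d$ and $k$, Nguyen and Ho [18] determine the rates for nearly coincident topics. The case $k=1$ of our problem is user-level private distribution learning. Liu et al. [17] found the $\sqrt L$ gain in that case, and Kamath et al. [13] recently attained it efficiently under pure privacy. There, all users sample from one distribution and nothing has to be demixed.

We borrow several techniques. Frequency rescaling is used for non-private topic models in [14], and we find the weights by recursive preconditioning as in [12]. Stage 2 is a variant of the noisy power method [10]; see [16] for recent coherence-adaptive versions. Adding noise to the tensor after reducing its dimension is Configuration 2 of [8]. Bounded instrumental variables come from robust statistics [15]. Our tensor decomposition adapts the deflation analysis of [2] and the initialization of [3]. The lower bound is a score attack [7], a form of fingerprinting [6].

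## 3 Preliminaries and Notations

The topics are probability vectors $\mu_1,\dots,\mu_k\in\mathbb R^d$, with $k\ge2$, and $A=[\mu_1|\cdots|\mu_k]$. Each document independently draws $\theta\sim\mathrm{Dir}(\alpha)$. Each of its $L\ge3$ tokens then draws a topic $z\sim\theta$ and a word $w\sim\mu_z$. Longer documents can be truncated. As in [8], both $k$ and $\alpha_0=\sum_j\alpha_j$ are known. Put

$$
a=\alpha_0+1,\qquad \pi=\alpha/\alpha_0,\qquad \Pi=\mathrm{diag}(\pi),\qquad p=A\pi .
$$

Then $\mathbb E\theta=\pi$ and $\mathrm{Cov}(\theta)=(\Pi-\pi\pi^\top)/a$. The second LDA moment is $M_2=A\Pi A^\top/a$, and $\sigma_i=\sigma_i(M_2)$.

**Definition 1 (Differential privacy).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal A(X)\in\mathcal E]\le e^\epsilon\,\mathbb P[\mathcal A(X')\in\mathcal E]+\delta$ for every event $\mathcal E$ and all corpora $X,X'$ that differ in one entire document. We take $\epsilon,\delta\in(0,1)$.

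We write $\|\cdot\|$ for the Euclidean norm and for the operator norm of a matrix or tensor, and $\|\cdot\|_*$ for the nuclear norm. The letters $c,C$ denote absolute constants. With $\Lambda=\log(8Nd/\delta)$, the notation $x\lessapprox y$ means $x\le\Lambda^Cy$, and $\tilde\Theta$ hides the same factors.

"With high probability" (w.h.p.) means with failure probability at most $(Nd)^{-C}$, where this exponent can be made as large as needed by adjusting the other constants. Running times are in the real-arithmetic model.

## 4 Differentially Private LDA Topic Model

We group the documents into triples and cut each document into three blocks of $\ell=\lfloor L/3\rfloor\ge L/5$ tokens. Let $x_i,x_i',x_i''$ be the empirical word distributions of block $i$ in the first, second and third document of a triple.

**Lemma 2 (LDA moments; [2, Theorem 3.5], rescaled).** Define

$$
\begin{aligned}
\mathsf S(x)&=x_1(ax_2-\alpha_0x_2')^\top,\\
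\mathsf T(x)&=\tfrac{a(a+1)}2\,x_1\otimes x_2\otimes x_3+\alpha_0^2\,x_1\otimes x_2'\otimes x_3''\\
&\quad-\tfrac{a\alpha_0}2\,(x_1'\otimes x_2\otimes x_3+x_1\otimes x_2'\otimes x_3+x_1\otimes x_2\otimes x_3').
\end{aligned}
$$

Then $\mathbb E\,\mathsf S(x)=A\Pi A^\top$ and $\mathbb E\,\mathsf T(x)=\sum_j\pi_j\mu_j^{\otimes3}$.

**Definition 3 (Model class).** For $\kappa\ge k$ and $\lambda\in(0,1]$, the class $\mathcal M(\kappa,\lambda)$ consists of the models with

$$
\min_j\pi_j\ge1/\kappa,\qquad \Pi^{1/2}A^\top\,\mathrm{diag}(p+1/d)^{-1}A\,\Pi^{1/2}\succeq\lambda I .
$$

Every model with linearly independent topics belongs to such a class, since one may take $\lambda=a\sigma_k/(2\|p\|_\infty)$.

**Problem Statement.** Given public bounds $\kappa$ and $\lambda$, we want an algorithm that is private on every corpus and accurate on $\mathcal M(\kappa,\lambda)$. Its *loss* is $\max_j\|\hat\mu_j-\mu_j\|_1$, minimized over relabelings of the output. Our bounds use the quantities

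$$
m=\frac dL+\kappa,\qquad h=1+\frac1{\lambda\sqrt L},\qquad \Psi_1=\sqrt a+\frac a{\sqrt{\lambda L}},\qquad \Psi_2=\Psi_1+\frac a{\lambda L}.
$$

## 5 Sensitivity of the Rescaled Statistics

Fix weights $q\ge p+1/d$, coordinatewise, and let $Q=\mathrm{diag}(q)$. Define

$$
G=Q^{-1/2}A\Pi^{1/2},\qquad \vartheta=\Pi^{-1/2}\theta,\qquad \xi_i=Q^{-1/2}x_i,
$$

and define $\xi_i',\xi_i''$ likewise. Thus $\mathbb E[\xi_i\mid\theta]=G\vartheta$. For a matrix $X$ with rows $X_w$, $w\in[d]$, put

$$
\|X\|_{\rm row}=\max_w\frac{\|X_w\|}{\sqrt{q_w}},\qquad \Delta(X)=\sqrt\kappa\,\|X^\top G\|+\frac{\|X\|_{\rm row}}{\sqrt L}.
$$

**Theorem 4 (Incoherence and size of one document).** For every block vector $\xi$, the following hold.

(a) $\|G\|\le1$ and $\|G\|_{\rm row}\le\sqrt\kappa$.

(b) For fixed $X$, $\mathbb E[\|X^\top\xi\|^2\mid\theta]\le5\Delta(X)^2$, and w.h.p. $\|X^\top\xi\|\lessapprox\Delta(X)$. Moreover, $\Delta(I)\le\sqrt{2m}$.

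(c) $\mathbb E\xi\xi^\top\preceq GG^\top+I/\ell$ and $\mathrm{Cov}(\xi)\preceq GG^\top/a+I/\ell$.

The proof is in Appendix A.

### 5.1 Privacy Calibration

The algorithm reads the data only through $O(\log d)$ calls to the following procedure. We divide the triples in advance into equal disjoint batches, one for each call.

> **Procedure 1: $\mathsf{Release}(Z;\beta)$.** Here $Z$ is a statistic of one triple, and it may depend on earlier outputs.
>
> 1. Evaluate $Z$ on each of the $n$ triples of a fresh batch.
> 2. Project each value onto the Frobenius ball of radius $\bar\beta=\Lambda^{C_2}\beta$, where $C_2$ is a large constant.
> 3. Return the average, adding to each entry independent Gaussian noise with standard deviation $4\bar\beta\sqrt{\log(2/\delta)}/(\epsilon n)$.

**Lemma 5 (Privacy).** Any algorithm that reads the corpus only in this way is $(\epsilon,\delta)$-DP.

The proof is in Appendix A.

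## 6 Differentially Private Spectral Algorithm

The algorithm has four stages. It returns a default value if any operation is undefined. Set

$$
\varrho=\sqrt{\frac mN}+\frac{\sqrt{dm}}{\epsilon N},\qquad \Gamma=a^2h^3\Big(\frac\kappa{\sqrt N}+\frac{\kappa^2}{\epsilon N}\Big).
$$

Lemmas 6–8 assume a model in $\mathcal M(\kappa,\lambda)$ and the sample size condition

$$
\frac{a\kappa}{\lambda^2\sqrt k}\,\varrho+\Gamma\le\Lambda^{-C_0}.\tag{2}
$$

The absolute constants $C_1$ (used below), $C_2$ and $C_0$ are chosen sufficiently large, in that order. The proofs are in Appendices B and C.

### 6.1 Stage 1: Private Word Weights

Start with $q\equiv2$. For $t=1,\dots,\lceil\log_2d\rceil$, compute $\hat p=Q^{1/2}\,\mathsf{Release}(\xi_1;\sqrt m)$ and replace $q$ by $2(\hat p_++\nu_t)$. Here $\nu_t=\max(2^{-t},1/d)$, and $\hat p_+$ is the positive part of $\hat p$.

**Lemma 6.** W.h.p. the final weights satisfy $p+1/d\le q\le3(p+1/d)$. Hence $\mathrm{tr}\,Q\le6$ and $\sigma_k(G)^2\ge\lambda/3$.

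### 6.2 Stage 2: Private Dimension Reduction

Let $b=5\sqrt{\kappa/\lambda}$ and $r=\lceil C_1(k+\Lambda)\rceil$. Draw $V\in\mathbb R^{d\times r}$ with independent uniform entries $\pm\sqrt{k/(C_1rd)}$. Repeat the following $\lceil\log_2(4C_1d)\rceil$ times:

$$
Y=\mathsf{Release}\big(\mathsf S(\xi)V;\,ab\sqrt m\big),\qquad V\leftarrow Y\big(Y^\top Y+(\lambda/12)^2I\big)^{-1/2}.
$$

Release $Y$ once more, using the final $V$. Let $(\hat U,\hat\Sigma)$ be the top $k$ eigenpairs of the symmetric part of $V^\top Y$. Set $F=V\hat U\hat\Sigma^{-1/2}$.

**Lemma 7.** Let $O=F^\top G$ and $S=OO^\top$. W.h.p.,

$$
\|S-I\|\le1/3,\qquad\|F\|^2\le12/\lambda,\qquad\|F\|_{\rm row}\le18\sqrt\kappa/\lambda .
$$

From now on, $f_i=F^\top\xi_i\in\mathbb R^k$, and similarly for $f_i',f_i''$.

### 6.3 Stage 3: A Bounded Instrument

We will recover the topics from $\mathbb E\,\xi_1\zeta^\top$, where $\zeta\in\mathbb R^k$ is computed from other blocks. Any $\zeta$ for which $\mathbb E f_1\zeta^\top$ is invertible identifies the topics exactly, so clipping $\zeta$ does not bias the result. We want $\zeta$ to be as short as possible while this matrix stays well conditioned. One round of clipping is guaranteed to preserve half of the directions, and we recurse on the others.

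Let $J=\lfloor\log_2k\rfloor+1$, $\gamma=1/(15J)$ and $R=C_1J\sqrt\kappa\,\Psi_2/a$. Put

$$
y=f_2-f_2',\qquad \psi(x)=\frac x{\sqrt{1+\|x\|^2/R^2}},\qquad g(x)=x-\psi(x).
$$

Compute $\hat f=\mathsf{Release}(f_1;\sqrt\kappa h)$ and set $P_0=I$. For $i=0,\dots,J-1$, compute

$$
\hat B_i=\mathsf{Release}\big(a\,g(P_iy)f_1^\top;\,a\kappa h^2\big),
$$

and let $P_{i+1}$ project onto the left singular vectors of $P_i\hat B_i$ whose singular values exceed $2\gamma$. The instrument is

$$
\zeta=\hat f+a\sum_{i<J}(P_i-P_{i+1})\,\psi(P_iy).
$$

**Lemma 8.** W.h.p. the outputs of Stages 1–3 define an instrument with $\|\zeta\|\lessapprox\sqrt\kappa\,\Psi_2$ on every triple and $\|\mathbb E\zeta\zeta^\top\|\lessapprox\Psi_1^2$. Moreover, $H=\mathbb Ef_1\zeta^\top$ satisfies $\|H-S\|\le1/3$.

### 6.4 Stage 4: Tensor Decomposition and Recovery

We use a decomposition routine that tolerates constant error and needs no eigenvalue gap.

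**Lemma 9.** Let $u_1,\dots,u_k$ be an orthonormal basis of $\mathbb R^k$, and let $\tau_j=\pi_j^{-1/2}$. Suppose that we are given $0<\eta\le c$ and a symmetric tensor within operator distance $\eta$ of $\sum_j\tau_ju_j^{\otimes3}$. In time polynomial in $k,\Lambda$ and $\log(\kappa/\eta)$, one can w.h.p. find numbers $\hat\tau_j$ and unit vectors $\hat u_j$ such that, after relabeling,

$$
|\hat\tau_j-\tau_j|\le13\eta,\qquad\|\hat u_j-u_j\|\le13\eta/\tau_j .
$$

Make four final releases:

$$
\begin{aligned}
\hat S&=\mathsf{Release}(\mathsf S(f);\,a\kappa h^2),&\hat T&=\mathsf{Release}(\mathsf T(f);\,a^2\kappa^{3/2}h^3),\\
\hat H&=\mathsf{Release}(f_1\zeta^\top;\,a\kappa h^2),&\hat Y&=\mathsf{Release}(\xi_1\zeta^\top;\,\sqrt{m\kappa}\,\Psi_2).
\end{aligned}
$$

Symmetrize $\hat S$ and $\hat T$. Apply Lemma 9 to $\hat T(\hat S^{-1/2},\hat S^{-1/2},\hat S^{-1/2})$ with $\eta=\Lambda^{C_0/2}\Gamma$. Output

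$$
\hat\mu_j=\hat\tau_j\,Q^{1/2}\hat Y\hat H^{-1}\hat S^{1/2}\hat u_j,\qquad\hat\alpha_j=\alpha_0/\hat\tau_j^2 .
$$

If probability vectors are required, an $\ell_1$ projection onto the simplex at most doubles the loss.

### 6.5 Utility Guarantees

**Theorem 10 (Upper bound).** The algorithm is $(\epsilon,\delta)$-DP and runs in polynomial time. Let

$$
\mathcal R=\Psi_1\sqrt{\frac{\kappa m}N}+\Psi_2\,\frac{\kappa\sqrt{dm}}{\epsilon N}.
$$

Suppose that the model lies in $\mathcal M(\kappa,\lambda)$ and that (2) holds. With probability at least $1-1/(Nd)$, after relabeling, every $j$ satisfies

$$
\|\hat\mu_j-\mu_j\|_1\lessapprox\mathcal R+\Gamma,\qquad
\|\hat\mu_j-\mu_j\|\lessapprox\frac{\mathcal R}{\sqrt d}+\sqrt{a\sigma_1}\,\Gamma,\qquad
\Big|\frac{\hat\alpha_j}{\alpha_j}-1\Big|\lessapprox\Gamma .
$$

The term $\Gamma$ does not depend on $d$. The next theorem shows that, for balanced topics and a large vocabulary, the term $\mathcal R$ is necessary.

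**Theorem 11 (Lower bound).** Let $\lambda\le1/4$, $d\ge k/\lambda$ and $\delta\le\epsilon/\sqrt{dk}$. Let

$$
\mathcal R_0=\Psi_1\sqrt{\frac{dk}{NL}}+\Psi_2\,\frac{dk}{\epsilon N\sqrt L}.
$$

For every $\alpha_0>0$, every $(\epsilon,\delta)$-DP estimator has expected loss at least $c\min\{\lambda,\mathcal R_0\}$ on some model in $\mathcal M(k,\lambda)$. This holds even if $\alpha$ is known.

The proof is in Appendix D.

**Corollary 12 (Minimax rate).** Assume the conditions of Theorem 11 and $\kappa=O(k)$. The $(\epsilon,\delta)$-DP minimax expected loss over $\mathcal M(\kappa,\lambda)$ is as follows, and it is attained in polynomial time.

(i) It is $\tilde\Theta(\mathcal R_0)$ if $d\ge a^3h^6kL$ and $\mathcal R_0\le\lambda^2/(\sqrt a\,\Lambda^C)$.

(ii) If $a$ and $1/\lambda$ are $O(1)$ and $d\ge kL$, then for every $N$ it is

$$
\tilde\Theta\Big(\min\Big\{1,\ \sqrt{\frac{dk}{NL}}+\frac{dk}{\epsilon N\sqrt L}\Big\}\Big).
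$$

**Corollary 13 (Vocabulary-free $\ell_2$ error).** Suppose that we are given $\kappa$ and $\sigma>0$ with $\min_j\pi_j\ge1/\kappa$ and $\sigma_k\ge\sigma$. For all $N$ and $d$, a polynomial-time $(\epsilon,\delta)$-DP algorithm achieves, with probability $1-O(1/N)$ and after relabeling,

$$
\max_j\|\hat\mu_j-\mu_j\|\lessapprox\frac{(a\kappa/\sigma)^C}{\sqrt{\epsilon N}} .
$$

### 6.6 Comparison with the Earlier Configurations

The bounds in [8] involve empirical spectral quantities and measure the distance to the non-private output. We evaluate them at population values and compare them with the terms of Theorem 10 that contain $\epsilon$. The prior is fixed, and logarithms are ignored.

**Remark 14 (Vocabulary size and document length).** Suppose that all entries of $A$ are $O(1/d)$, that $\lambda=\Omega(1)$, and that $L\le d$. Then $\sigma_1=O(1/d)$, so (1) is $\Omega(d/(\epsilon N))$. Our privacy error is $\sqrt{d/L}/(\epsilon N)$. The number of documents needed for small relative error falls from $d^{3/2}/\epsilon$ to $d/(\epsilon\sqrt L)$.

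**Remark 15 (General topics).** We have $\|p\|_\infty\le\|p\|\le\sqrt{a\sigma_1}$, so one can always take $1/\lambda=O(\sqrt{\sigma_1}/\sigma_k)$. Our $d$-dependent privacy term is therefore never of larger order than the first term of (1). The gap $\gamma_s$ appears nowhere in our bounds.

**Remark 16 (Scope).** Accuracy requires valid bounds $\kappa$ and $\lambda$, although privacy does not. We do not claim that the powers of $a$ and $1/\lambda$ in $\Gamma$ and in (2) are optimal. For small vocabularies with nearly dependent topics, these terms can be worse than their counterparts in [8].

## 7 Conclusion

We have determined the cost of document-level privacy in large-vocabulary LDA up to logarithmic factors, and shown that a spectral algorithm attains it. The rate shows that poor conditioning affects the two sources of error differently. When $\lambda L\ll1$, the sampling error grows as $\lambda^{-1/2}$ and the privacy error grows as $\lambda^{-1}$. The optimal rates for very long documents and for pure differential privacy remain open.

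# Appendix

The concentration inequalities that we use are stated as Facts 20 and 21 in Appendix E.

## A. Sensitivity Proofs

### A.1 Proof of Theorem 4

(a) By Cauchy–Schwarz,

$$
(A\Pi^{1/2}v)_w^2\le p_w\sum_j\mu_j(w)v_j^2 .\tag{3}
$$

Dividing by $q_w$ and summing over $w$ gives $\|Gv\|\le\|v\|$. Also,

$$
\frac{\|G_w\|^2}{q_w}=\frac{\sum_j\pi_j\mu_j(w)^2}{q_w^2}\le\frac{\kappa\sum_j(\pi_j\mu_j(w))^2}{q_w^2}\le\frac{\kappa p_w^2}{q_w^2}\le\kappa .
$$

(b) Given $\theta$, the vector $X^\top\xi$ is an average of $\ell$ independent vectors of norm at most $\|X\|_{\rm row}$. Its mean is $X^\top G\vartheta$, and $\|\vartheta\|\le\sqrt\kappa$. This gives the second moment bound, and Fact 20 gives the tail bound. The last claim follows from $\|I\|_{\rm row}\le\sqrt d$.

(c) We have $\mathbb E\,\mathrm{Cov}(\xi\mid\theta)\preceq Q^{-1}\mathrm{diag}(p)/\ell\preceq I/\ell$. In addition, $\mathbb E\vartheta=\sqrt\pi$ is a unit vector and $\mathrm{Cov}(\vartheta)=(I-\sqrt\pi\sqrt\pi^\top)/a$. Hence $\mathrm{Cov}(\vartheta)\preceq I/a$ and $\mathbb E\vartheta\vartheta^\top\preceq I$. ∎

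### A.2 Proof of Lemma 5

Replacing a document changes one triple in one batch. The outputs of earlier calls have the same law on both corpora. Given these outputs, the affected average moves by at most $2\bar\beta/n$ in Frobenius norm.

Gaussian noise whose standard deviation exceeds $\sqrt{2\log(1.25/\delta)}/\epsilon$ times the sensitivity gives $(\epsilon,\delta)$-DP [9, Theorem A.1]. So the affected call is private. Later calls use unchanged batches and are post-processing. ∎

## B. Utility Proofs

We analyze each call conditionally on the earlier outputs, and take a union bound at the end. By (2), each batch has $n\gtrapprox N$ triples.

In every call we will have $\|Z\|_F\lessapprox\beta$ w.h.p., so the projection in Procedure 1 is inactive w.h.p. The *error*, meaning the output minus $\mathbb EZ$, is then the sum of a sampling error and Gaussian noise with standard deviation $\lessapprox\beta/(\epsilon N)$.

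### B.1 Proof of Lemma 6 (word weights)

**Lemma 17.** Let $q\ge p+1/d$, and let $z\in\mathbb R^r$ be a statistic with $\|z\|\le\beta$ always. W.h.p. the error $E$ of $\mathsf{Release}(\xi_1z^\top;\beta\sqrt m)$ satisfies $\|E\|_{\rm row}\lessapprox\sqrt r\,\beta\varrho$. If $\mathrm{tr}\,Q\le6$ and $r\lessapprox d$, then also $\|E\|\lessapprox\beta\varrho$.

*Proof.* By Theorem 4, $\|\xi_1\|\lessapprox\sqrt m$ w.h.p. The variable $\xi_{1,w}/\sqrt{q_w}$ is therefore $\lessapprox\sqrt{dm}$ w.h.p. Its second moment is at most $\kappa+d/\ell\le5m$.

Applying Fact 20 to each row shows that the sampling error has row norm $\lessapprox\beta\varrho$. Its Frobenius norm is at most $\sqrt{\mathrm{tr}\,Q}$ times its row norm.

The noise has standard deviation $\varsigma\lessapprox\beta\sqrt m/(\epsilon N)$. Its row norm is $\lessapprox\varsigma\sqrt{dr}$, and its operator norm is $\lessapprox\varsigma\sqrt{d+r}$. ∎

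We prove by induction that $p+\nu_t\le q\le3(p+\nu_t)$ after round $t$. This holds for $t=0$, with $\nu_0=1$. In round $t+1$, Lemma 17 with $z=1$ and condition (2) give

$$
|\hat p_w-p_w|\le q_w/12\le(p_w+\nu_{t+1})/2 .
$$

The same bound holds for $\hat p_+$. Hence $2(\hat p_++\nu_{t+1})$ lies between $p+\nu_{t+1}$ and $3(p+\nu_{t+1})$. The last round has $\nu_t=1/d$. ∎

### B.2 Proof of Lemma 7 (dimension reduction)

Let $U\in\mathbb R^{d\times k}$ be an orthonormal basis of the range of $G$, and let $s=\lambda/12$. By Theorem 4(a) and Lemma 6, every matrix $X$ with columns in this range satisfies

$$
\|X\|_{\rm row}\le\sqrt{3\kappa/\lambda}\,\|X\| .\tag{4}
$$

We maintain the invariant

$$
\|V\|\le1,\qquad\|V\|_{\rm row}\le b,\qquad U^\top VW=I_k,\qquad\|W\|^2\le4C_1d/k .\tag{5}
$$

Here $W\in\mathbb R^{r\times k}$ depends only on the model and on the past of the algorithm.

**Initialization.** Write $V=\sqrt{k/(C_1rd)}\,\Omega$. Fact 21(a) gives $\|\Omega\|^2\le C(d+r)$ and $\sigma_k(\Omega^\top U)\ge\sqrt r/2$ w.h.p. Also $\|V\|_{\rm row}\le\sqrt k\le b$. Thus (5) holds with $W$ the pseudoinverse of $U^\top V$.

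**Error of one release.** By Lemma 2, $Y=GG^\top V+E$, where $E$ is the error. The vector $z=V^\top(a\xi_2-\alpha_0\xi_2')$ always has norm at most $2ab$. Lemma 17 gives

$$
\|E\|\lessapprox ab\varrho,\qquad\|E\|_{\rm row}\lessapprox\sqrt k\,ab\varrho .
$$

We also need to bound $U^\top EW$. By (4), $\Delta(U)\le2b$. Since $(VW)^\top G=U^\top G$,

$$
\Delta(VW)\le\sqrt\kappa+b\|W\|/\sqrt L\le Cb\sqrt{m/k}.
$$

Distinct blocks are independent given the topic proportions. So Theorem 4(b) and Fact 20 bound the sampling part of $U^\top EW$ by $\lessapprox a\Delta(U)\Delta(VW)/\sqrt N$. By Fact 21(b), its Gaussian part is $\lessapprox\sqrt k\,\|W\|\,ab\sqrt m/(\epsilon N)$. As $b\ge\sqrt k$, it follows that $\|U^\top EW\|\lessapprox ab^2\varrho/\sqrt k$.

Condition (2) now gives

$$
\|E\|\le\lambda/36,\qquad\|E\|_{\rm row}\le\sqrt\kappa\,s,\qquad\|U^\top EW\|\le\lambda/6 .
$$

**Update.** Let $K=(Y^\top Y+s^2I)^{1/2}$ and $V'=YK^{-1}$. Then $\|V'\|\le1$ and $\|EK^{-1}\|\le1$. The matrix $V'-EK^{-1}$ has columns in the range of $G$ and norm at most $2$. By (4),

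$$
\|V'\|_{\rm row}\le2\sqrt{3\kappa/\lambda}+\sqrt\kappa\le b .
$$

Next, $D=U^\top YW=U^\top GG^\top U+U^\top EW$ has smallest singular value at least $\lambda/6=2s$. Put $W'=KWD^{-1}$, so that $U^\top V'W'=I$. For a unit vector $v$,

$$
\|W'v\|^2=1+\|(I-UU^\top)EWD^{-1}v\|^2+s^2\|WD^{-1}v\|^2\le1+\tfrac12\|W\|^2 .
$$

Hence (5) is preserved, and $\|W\|^2\le3$ after the last iteration.

**Whitening.** The matrix $V^\top GG^\top V$ now has $k$-th eigenvalue at least $\lambda/9$. The symmetric part of $V^\top Y$ is within $\lambda/36$ of it. Therefore $\hat\Sigma\succeq(\lambda/12)I$ and $\|S-I\|\le(12/\lambda)(\lambda/36)=1/3$. The bounds on $F$ follow from (5). ∎

### B.3 Releases in dimension $k$

Let $\Theta$ denote the topic proportions of the three documents in a triple. Call a statistic $X\in\mathbb R^k$ *tame* if

$$
\mathbb E[\|X\|^2\mid\Theta]\le C\kappa h^2,\qquad\|\mathbb EXX^\top\|\lessapprox h^2,\qquad\|X\|\lessapprox\sqrt\kappa h\ \text{ w.h.p.}
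$$

Lemma 7 gives $\Delta(F)\le C\sqrt\kappa h$ and $\|F\|^2/\ell\le Ch^2$. By Theorem 4, all of $f_i,f_i',f_i''$ are tame, and hence so is $y$. For an orthogonal projector $P$, the vector $g(Py)$ is $Py$ times a scalar in $[0,1]$, so it is also tame. Theorem 4(c) further gives

$$
\|\mathbb Eyy^\top\|=2\|\mathrm{Cov}(f_2)\|\le C\Big(\frac1a+\frac1{\lambda L}\Big)\le\frac{C\Psi_1^2}{a^2}.\tag{6}
$$

**Lemma 18.** Let $Z$ be a linear combination of $O(1)$ tensor products of $j\le3$ tame vectors, with coefficients $O(a^{j-1})$. Suppose that the factors of each product use disjoint blocks. W.h.p. the error of $\mathsf{Release}(Z;a^{j-1}(\sqrt\kappa h)^j)$ has norm $\lessapprox\Gamma/\sqrt\kappa$ if $j\le2$, and $\lessapprox\Gamma$ if $j=3$.

*Proof.* The factors are independent given $\Theta$. For $j\le2$, each product therefore has variance parameter $v\lessapprox\kappa h^{2j}$ in Fact 20.

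For $j=3$, unfold a product as $\tilde Z=X_1(X_2\otimes X_3)^\top$. Unfolding a tensor does not decrease its operator norm. We have

$$
\tilde Z\tilde Z^\top=\|X_2\|^2\|X_3\|^2X_1X_1^\top,\qquad \tilde Z^\top\tilde Z\preceq\|X_1\|^2\|X_3\|^2\,(X_2X_2^\top\otimes I),
$$

so $v\lessapprox\kappa^2h^6$. In each case, Facts 20 and 21 bound the error by

$$
\lessapprox a^{j-1}\Big(\sqrt{\frac vN}+\frac{(\sqrt\kappa h)^j\sqrt k}{\epsilon N}\Big).
$$

The claim follows because $k\le\kappa$. ∎

### B.4 Proof of Lemma 8 (the instrument)

The main step is to bound the effect of clipping in nuclear norm.

**Lemma 19.** Let $P$ be an orthogonal projector of rank $s$, and let $B=a\,\mathbb E[g(Py)f_1^\top]$. Then $\|B\|_*\le\gamma s/2$.

*Proof.* Write $R=K\sqrt\kappa\Psi_2/a$, where $K=C_1J$. It suffices to prove $\|B\|_*\le Cs/K$, with $C$ independent of $C_1$.

With $t=\|x\|^2/R^2$,

$$
\nabla\psi(x)=(1+t)^{-1/2}I-(1+t)^{-3/2}xx^\top/R^2 .
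$$

This formula and one further differentiation give

$$
\|g(x)\|\le\frac{\|x\|^2}R,\qquad\|\nabla g(x)\|\le\frac{3\|x\|^2}{2R^2},\qquad\|\nabla^2g(x)[v,v]\|\le\frac{6\|v\|^2}R .\tag{7}
$$

By conditional independence, $B=a\,\mathbb E[g(Py)\vartheta^\top]O^\top$. By (6), $\mathbb E\|Py\|^2\le Cs\Psi_1^2/a^2$.

*Case $\alpha_0\le1$.* Here $\Psi_1^2\le C\Psi_2$. The first bound in (7) gives

$$
\|B\|_*\le\frac{Ca\sqrt\kappa\,\mathbb E\|Py\|^2}R\le\frac{Cs\Psi_1^2}{K\Psi_2}\le\frac{Cs}K .
$$

*Case $\alpha_0>1$.* Let $z_1,\dots,z_\ell$ be the topics of the tokens in the block defining $f_2$. Given these topics, $y$ is independent of $\theta$, and by conjugacy $\theta$ has mean $(\alpha+\sum_ie_{z_i})/(\alpha_0+\ell)$. Thus

$$
\mathbb E\Big[g(Py)\Big((\alpha_0+\ell)\theta-\alpha-\sum_ie_{z_i}\Big)^\top\Big]=0 .
$$

By exchangeability of the tokens, this says that

$$
\alpha_0\,\mathbb E[g(Py)(\theta-\pi)^\top]=\ell\,\mathbb E[g(Py)(e_{z_1}-\theta)^\top].
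$$

Since $y$ is symmetric and $g$ is odd, $\mathbb Eg(Py)=0$. Therefore

$$
B=\frac a{\alpha_0}\,\ell\,\mathbb E[g(Py)D^\top]\,O^\top,\qquad D=\Pi^{-1/2}(e_{z_1}-\theta).
$$

Here $a/\alpha_0\le2$, $\|D\|^2\le2\kappa$ and $\mathbb E[D\mid\theta]=0$.

Let $w$ be the first word of the block and let $\phi=F^\top Q^{-1/2}e_w$. Write $y=y_0+\phi/\ell$. Given $\theta$, the vector $y_0$ is independent of $(\phi,D)$. Since $\mathbb E\phi\phi^\top\preceq F^\top F$, we have $\mathbb E\|P\phi\|^2\le12s/\lambda$. It follows that $\mathbb E\|Py_0\|^2\le Cs\Psi_1^2/a^2$.

Expand $g(Py)$ around $Py_0$. The constant term contributes zero, because $\mathbb E[D\mid\theta]=0$.

For the linear term, $\mathbb E[\phi\mid z_1,\theta]=O\Pi^{-1/2}e_{z_1}$. Hence $\mathbb E[\phi D^\top\mid\theta]=O\,\mathbb E[DD^\top\mid\theta]$, which has nuclear norm at most $C\kappa$. By (7), this term contributes at most

$$
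C\kappa\,\mathbb E\|\nabla g(Py_0)\|\le\frac{Cs\kappa\Psi_1^2}{a^2R^2}\le\frac{Cs}{K^2}
$$

to $\|B\|_*$. The remainder contributes at most

$$
C\ell\sqrt\kappa\,\frac{\mathbb E\|P\phi\|^2}{R\ell^2}\le\frac{Cs\,a}{\lambda L\,K\Psi_2}\le\frac{Cs}K .\qquad∎
$$

We now prove Lemma 8. Let $B_i$ be the matrix of Lemma 19 for $P=P_i$, so that $P_iB_i=B_i$. Let $\bar f=\mathbb Ef_1=O\sqrt\pi$. By Lemma 18 and (2), $\|\hat f-\bar f\|\le\gamma$ and $\|P_i\hat B_i-B_i\|\le\gamma$.

The ranges of the $P_i$ are nested. By Weyl's inequality, the rank of $P_{i+1}$ is at most the number of singular values of $B_i$ above $\gamma$. By Lemma 19, this is at most $\mathrm{rank}(P_i)/2$. Hence $P_J=0$, and the projectors $P_i-P_{i+1}$ are mutually orthogonal and sum to $I$. The choice of $P_{i+1}$ also gives $\|(P_i-P_{i+1})B_i\|\le3\gamma$.

Since $a\,\mathbb Eyf_1^\top=S-\bar f\bar f^\top$,

$$
H^\top=S+(\hat f-\bar f)\bar f^\top-\sum_{i<J}(P_i-P_{i+1})B_i .
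$$

Therefore $\|H-S\|\le2\gamma+3J\gamma\le1/3$.

Next, $\|\zeta\|\le2+aJR\lessapprox\sqrt\kappa\Psi_2$. Finally, $\zeta-\hat f=a\sum_it_i(P_i-P_{i+1})y$ for random scalars $t_i\in[0,1]$. For a unit vector $v$, Cauchy–Schwarz and (6) give

$$
\mathbb E\langle\zeta-\hat f,v\rangle^2\le a^2J\sum_i\mathbb E\langle y,(P_i-P_{i+1})v\rangle^2\le CJ\Psi_1^2 .\qquad∎
$$

The same representation gives $\|\zeta\|\le2+a\|y\|$. Since $\Psi_1\le ah$, the vector $\zeta/a$ is tame.

### B.5 Proof of Theorem 10

Privacy follows from Lemma 5. The running time is polynomial by Lemma 9.

**Decomposition.** Let $o_j$ be the columns of $O$. The vectors $u_j=S^{-1/2}o_j$ are orthonormal. By Lemma 2, $\mathbb E\,\mathsf S(f)=S$ and $\mathbb E\,\mathsf T(f)=T:=\sum_j\tau_jo_j^{\otimes3}$. Lemma 18 gives

$$
\|\hat S-S\|+\|\hat H-H\|\lessapprox\Gamma/\sqrt\kappa,\qquad\|\hat T-T\|\lessapprox\Gamma .
$$

The singular values of $S$ and $H$ lie in $[1/3,5/3]$. Hence $\hat S^{1/2}$, $\hat S^{-1/2}$ and $\hat H^{-1}$ also have errors $\lessapprox\Gamma/\sqrt\kappa$.

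Since $\|T\|\le C\sqrt\kappa$, the whitened tensor is within $\lessapprox\Gamma$ of $\sum_j\tau_ju_j^{\otimes3}$. By (2), Lemma 9 applies. As $\tau_j\ge1$, it gives the bound on $\hat\alpha_j$. Put

$$
v_j=\tau_jH^{-1}o_j,\qquad\hat v_j=\hat\tau_j\hat H^{-1}\hat S^{1/2}\hat u_j .
$$

Using $\tau_j\le\sqrt\kappa$, we obtain $\|\hat v_j-v_j\|\lessapprox\Gamma$ and $\|\hat v_j\|\le C\sqrt\kappa$.

**Recovery.** Let $\bar Y=\mathbb E\xi_1\zeta^\top$. Conditional independence gives $\bar Y=G\,\mathbb E\vartheta\zeta^\top$ and $H=O\,\mathbb E\vartheta\zeta^\top$. Thus $Q^{1/2}\bar Y=A\Pi^{1/2}O^{-1}H$, and $Q^{1/2}\bar Yv_j=\mu_j$. Consequently,

$$
\hat\mu_j-\mu_j=Q^{1/2}(\hat Y-\bar Y)\hat v_j+A\Pi^{1/2}O^{-1}H(\hat v_j-v_j).\tag{8}
$$

For every $v$, we have $\|A\Pi^{1/2}v\|_1\le\|v\|$ and $\|A\Pi^{1/2}v\|\le\sqrt{a\sigma_1}\|v\|$. The second term of (8) is therefore $\lessapprox\Gamma$ in $\ell_1$ and $\lessapprox\sqrt{a\sigma_1}\,\Gamma$ in $\ell_2$.

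For the first term we may condition on $\hat v_j$, because $\hat Y$ uses its own batch. The scalar $z=\langle\zeta,\hat v_j\rangle$ is independent of $\xi_1$ given $\Theta$. By Lemma 8, $\mathbb Ez^2\lessapprox\kappa\Psi_1^2$ and $|z|\lessapprox\kappa\Psi_2$. Each coordinate of the Gaussian part of $(\hat Y-\bar Y)\hat v_j$ is $\lessapprox\kappa\sqrt m\,\Psi_2/(\epsilon N)$. Applying Theorem 4(b) and Fact 20 to $\xi_1z$ gives

$$
\|(\hat Y-\bar Y)\hat v_j\|\lessapprox\Psi_1\sqrt{\frac{\kappa m}N}+\frac{\kappa\sqrt m\,\Psi_2}N+\frac{\kappa\sqrt{dm}\,\Psi_2}{\epsilon N}\le2\mathcal R .
$$

Since $\|Q^{1/2}v\|_1\le\sqrt6\,\|v\|$, the $\ell_1$ bound follows.

For the $\ell_2$ bound, apply Fact 20 to $x_1z$ instead. Here $\|x_1\|\le1$ and $\Delta(Q^{1/2})=\sqrt{a\kappa\sigma_1}+L^{-1/2}$. Using $\mathrm{tr}\,Q\le6$ for the noise, the first term of (8) has norm

$$
\lessapprox\big(\sqrt{a\kappa\sigma_1}+L^{-1/2}\big)\Psi_1\sqrt{\frac\kappa N}+\frac{\kappa\sqrt m\,\Psi_2}{\epsilon N}\le\sqrt{a\sigma_1}\,\Gamma+\frac{\mathcal R}{\sqrt d}.\qquad∎
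$$

### B.6 Proof of Corollary 12

The lower bounds follow from Theorem 11. For the upper bounds, project the output onto the simplex, so that the loss never exceeds $2$.

In both cases $m=O(d/L)$, $\mathcal R=O(\mathcal R_0)$ and $\Gamma=O(\mathcal R_0)$. Since $\mathcal R\ge\sqrt{a\kappa}\,\varrho$, the left side of (2) is $O(\sqrt a\,\mathcal R_0/\lambda^2)$. Theorem 10 therefore proves (i). It also proves (ii) unless $\mathcal R_0\gtrapprox1$, in which case the trivial bound $2$ suffices. ∎

### B.7 Proof of Corollary 13

Let $K=(a\kappa\Lambda/\sigma)^{C'}$ for a large constant $C'$, and let $\nu=K/(\epsilon N)$. If $\nu>\sigma/4$, any probability vectors satisfy the claim.

Otherwise, use half of the corpus to compute $\hat p=\mathsf{Release}(x_1;1)$. By Fact 20, $|\hat p_w-p_w|\lessapprox\sqrt{p_w/N}+1/(\epsilon N)$ for all $w$. Hence $|\hat p_w-p_w|\le(p_w+\nu)/3$. Keep the words with $\hat p_w\ge\nu$, and merge all the others into one symbol. Kept words have $p_w\ge\nu/2$, and merged words have $p_w\le2\nu$.

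The result is an LDA model on $d'\le3\epsilon N/K$ words. By (3), the rows of $A\Pi^{1/2}$ belonging to merged words form a matrix of squared norm at most $2\nu$. The new model therefore has conditioning at least $(a\sigma-2\nu)/2\ge\sigma/4$.

Since $\epsilon N\ge K$, the new model has $\varrho=O(\sqrt{\kappa/K})$, and (2) holds for large $C'$. Apply Theorem 10 to the other half of the corpus. The $\ell_2$ error is $\lessapprox(a\kappa/\sigma)^C(N^{-1/2}+\sqrt{d'}/(\epsilon N))$, which is within the claimed bound.

Output zero on the merged words. Each of them has $\mu_j(w)\le2\kappa\nu$, so this adds at most $\sqrt{2\kappa\nu}$ to the error. Privacy follows as in Lemma 5. ∎

## C. Tensor Decomposition: Proof of Lemma 9

Let $K=13$. We extract one component at a time. Suppose that the components in a set $\mathcal I$ have been found with the stated accuracy. Let $\tilde T$ be the input minus $\sum_{i\in\mathcal I}\hat\tau_i\hat u_i^{\otimes3}$, and put

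$$
T'=\sum_{j\notin\mathcal I}\tau_ju_j^{\otimes3},\qquad k'=k-|\mathcal I|,\qquad\tau=\max_{j\notin\mathcal I}\tau_j .
$$

The identity $\sum_j\tau_j^{-2}=1$ has two consequences. First, $\tau\ge\sqrt{k'}$. Second, the matrix $[\hat u_i]_{i\in\mathcal I}$ is within $K\eta$ of $[u_i]_{i\in\mathcal I}$ in Frobenius norm, so its singular values lie in $[1/2,2]$.

**Deflation error.** For a unit vector $x$, write $x_i=\langle x,u_i\rangle$. The extracted components contribute the following to $(\tilde T-T')(I,x,x)$:

$$
\sum_{i\in\mathcal I}x_i^2(\tau_iu_i-\hat\tau_i\hat u_i)+\sum_{i\in\mathcal I}\hat\tau_i\big(x_i^2-\langle x,\hat u_i\rangle^2\big)\hat u_i .
$$

The first sum has norm at most $2K\eta\|x_{\mathcal I}\|^2$. In the second, the coefficient of $\hat u_i$ is at most $4K\eta|x_i|+2K^2\eta^2/\tau_i$ in absolute value. That sum thus has norm at most $8K\eta\|x_{\mathcal I}\|+4K^2\eta^2$. Adding the input error gives, for small $c$,

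$$
\|(\tilde T-T')(I,x,x)\|\le2\eta+10K\eta\|x_{\mathcal I}\| .\tag{9}
$$

**Initialization.** Draw a standard Gaussian vector $\omega$ in the $k'$-dimensional orthogonal complement of the extracted vectors. Compute a top eigenvector of $\tilde T(I,I,\omega)$.

Fix $j\notin\mathcal I$ with $\tau_j=\tau$. The normalized projection $v$ of $u_j$ onto the complement satisfies $\|v-u_j\|\le4K\eta$. Write $\omega=tv+\omega'$ with $\omega'\perp v$, and let $t_0=\sqrt{2\log(8k)}$. With probability at least $1/2$, both $\max_i|\langle\omega',u_i\rangle|\le t_0$ and $\|\omega'\|\le2\sqrt{k'}$. Independently, $t\ge3t_0$ with probability $\Omega(k^{-10})$.

On these events, $u_j$ is an eigenvector of $T'(I,I,\omega)$ with eigenvalue at least $0.6\,t\tau$, and all other eigenvalues are at most $0.4\,t\tau$. By (9) and symmetry,

$$
\|(\tilde T-T')(I,I,\omega)\|\le12K\eta\|\omega\|\le24K\eta\,t\tau .
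$$

By the Davis–Kahan theorem, the computed eigenvector is within $O(\eta)$ of $\pm u_j$.

Repeat this $O(k^{10}\Lambda)$ times. Among the candidates and their negatives, keep the vector $x$ that maximizes $\tilde T(x,x,x)$. By (9), w.h.p.

$$
\sum_{i\notin\mathcal I}(\tau_ix_i)\,x_i^2=T'(x,x,x)\ge(1-O(\eta))\,\tau .
$$

So some $j\notin\mathcal I$, possibly different from the one above, has $\tau_jx_j\ge(1-O(\eta))\tau$. For this $j$, we have $\tau_j\ge0.9\tau$ and $e:=\|x-u_j\|\le0.1$.

**Refinement.** By (9),

$$
\tilde T(I,x,x)=\tau_jx_j^2u_j+z,\qquad\|z\|\le\tau e^2+2\eta+10K\eta e .
$$

Replace $x$ by the normalization of this vector. The new error is at most

$$
\frac{2\|z\|}{\tau_jx_j^2}\le\frac{3\|z\|}\tau\le\frac e2+\frac{6\eta}\tau ,
$$

which is again at most $0.1$. After $\lceil\log_2(\sqrt\kappa/\eta)\rceil$ steps, $e\le13\eta/\tau\le13\eta/\tau_j$.

Set $\hat u_j=x$ and $\hat\tau_j=\tilde T(x,x,x)$. Then $|\hat\tau_j-\tau_j|\le\frac32\tau e^2+\|z\|\le3\eta$. This completes the induction. ∎

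## D. Lower Bound: Proof of Theorem 11

**The models.** Take $\pi$ uniform and fix $\eta\in(0,\lambda]$. Let $D=\lfloor(d-k)/2\rfloor$ and $M=D\lfloor k/2\rfloor$, so that $M=\Theta(dk)$.

For $j\le k$, word $j$ has probability $2\lambda$ under topic $j$ and probability zero under the other topics. Label $2D$ further words by pairs $(i,s)\in[D]\times\{\pm1\}$. Label $2\lfloor k/2\rfloor$ of the topics by pairs $(l,s')$ with $s'=\pm1$. For $t\in[-1,1]^M$, put

$$
\mu_{(l,s')}(i,s)=\frac{1-2\lambda}{2D}\,(1+ss'\eta\,t_{il}).
$$

A leftover topic is uniform on these $2D$ words, and a leftover word is unused.

The first $k$ words alone contribute $\frac{4\lambda^2/k}{2\lambda/k+1/d}\,I\succeq\lambda I$ to the matrix in Definition 3. So all these models lie in $\mathcal M(k,\lambda)$. The law $P_t$ of a document is smooth in $t$, and its finite support does not depend on $t$. Let $\mathcal S=\nabla_t\log P_t$ be the score, which has mean zero.

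**Step 1: the score of one document.** We claim that, for all $t$ and all $v\in\mathbb R^M$,

$$
\mathbb E\langle v,\mathcal S\rangle^2\le\frac{C\eta^2L\|v\|^2}{M\Psi_1^2},\qquad\mathbb E|\langle v,\mathcal S\rangle|\le\frac{C\eta\sqrt L\,\|v\|}{\sqrt M\,\Psi_2}.\tag{10}
$$

Let $\nu$ be uniform on the $2D$ labeled words. Define $\rho\le3\lambda$ by $1-\rho=(1-2\lambda)(1-\eta)$. At the given $t$, each topic can be written as $\mu_j=(1-\rho)\nu+\rho\beta_j$ for a probability vector $\beta_j$. We can therefore generate a document by *marking* each token independently with probability $\rho$. A marked token of topic $j$ draws its word from $\beta_j$, and an unmarked token draws it from $\nu$.

Define $r(w)\in\mathbb R^k$ by $r_{(l,s')}(i,s)=ss'v_{il}$, with value zero for a leftover topic. Then

$$
\mathbb E_\nu r=0,\qquad\langle r(w),\pi\rangle=0,\qquad\mathbb E_\nu\|r\|^2=2\|v\|^2/D .
$$

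Moving $t$ to $t+uv$, for small $u$, is equivalent to changing only the law of unmarked words of topic $j$, to $\nu(w)\big(1+u\frac\eta{1-\eta}r_j(w)\big)$. The complete-data score of this path at $u=0$ is $\frac\eta{1-\eta}\sum r_z(w)$, where the sum runs over the unmarked tokens $(z,w)$. Its conditional expectation given the words is $\langle v,\mathcal S\rangle$.

First condition on more: the words, the marks, and the topics of the marked tokens. At $u=0$, the unmarked words carry no information about the topics. This conditional expectation is therefore

$$
\tilde{\mathcal S}=\frac\eta{1-\eta}\sum_{\text{unmarked}}\langle r(w),\hat\theta-\pi\rangle ,
$$

where $\hat\theta$ is the posterior mean of $\theta$ given the marked topics. By Jensen's inequality, it suffices to prove (10) for $\tilde{\mathcal S}$.

Suppose that $n$ tokens are marked. The Dirichlet–multinomial covariance formula gives

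$$
\mathrm{Cov}(\hat\theta\mid n)=\chi(n)\,(\Pi-\pi\pi^\top),\qquad\chi(n)=\frac n{a(\alpha_0+n)}\le\min\Big\{\frac1a,\frac n{a^2}\Big\}.
$$

Given the marks, the unmarked words are i.i.d. from $\nu$ and independent of $\hat\theta$. The cross terms vanish, and

$$
\mathbb E[\tilde{\mathcal S}^2\mid n]\le2\eta^2L\,\frac{\chi(n)}k\,\frac{2\|v\|^2}D\le\frac{2\eta^2L\|v\|^2}M\,\chi(n).
$$

Since $\mathbb En\le3\lambda L$, we have $\mathbb E\chi(n)\le C/\Psi_1^2$. Since $n$ is an integer, $\sqrt n\le n$, and so

$$
\mathbb E\sqrt{\chi(n)}\le\min\Big\{\sqrt{\mathbb E\chi(n)},\ \frac{3\lambda L}a\Big\}\le\frac C{\Psi_2}.
$$

This proves (10).

**Step 2: accuracy forces a large divergence.** Suppose that a private estimator has expected loss at most $\eta/160$ for every $t$. For each $j$, let $\tilde\mu_j$ be the output vector with the largest entry at word $j$. When the loss is below $\lambda$, this rule recovers the optimal labeling. Let $\hat t_{il}$ be

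$$
\frac D{(1-2\lambda)\eta}\big(\tilde\mu_{(l,+)}(i,+)-\tilde\mu_{(l,+)}(i,-)\big),
$$

truncated to $[-1,1]$. Then $\|\hat t-t\|_1\le2M\cdot\mathrm{loss}/\eta$. This inequality also holds when the loss is at least $\lambda\ge\eta$, because its left side is at most $2M$. Hence $\mathbb E_t\|\hat t-t\|^2\le M/40$.

Let $\Phi(t)=\sum_{i,l}\partial_{t_{il}}\mathbb E_t\hat t_{il}$. Give the coordinates of $t$ independent priors with density $\frac{15}{16}(1-x^2)^2$. This density vanishes at $\pm1$ and has Fisher information $10$. Integration by parts and Cauchy–Schwarz give

$$
\mathbb E\,\Phi(t)\ge M-\sqrt{10M\,\mathbb E\|\hat t-t\|^2}\ge M/2 .\tag{11}
$$

**Step 3: two upper bounds on the divergence.** Let $X_1,\dots,X_N$ be the documents. Differentiating the likelihood gives $\Phi(t)=\sum_{j=1}^N\mathbb E_t\langle\hat t,\mathcal S(X_j)\rangle$. Applying Cauchy–Schwarz and the first bound in (10) to each coordinate yields

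$$
\Phi(t)\le C\eta\sqrt{NLM}/\Psi_1 .\tag{12}
$$

For the second bound, let $\hat t'$ be the estimate obtained after replacing $X_j$ by an independent copy. Put $Z=\langle\hat t,\mathcal S(X_j)\rangle$ and $Z'=\langle\hat t',\mathcal S(X_j)\rangle$. Both are at most $\|\mathcal S(X_j)\|_1$ in absolute value.

Condition on all the documents, including the copy, and integrate Definition 1 over the tails of the positive and negative parts. Averaging over the documents then gives

$$
\mathbb EZ\le\mathbb EZ'+(e^\epsilon-1)\,\mathbb E|Z'|+2\delta\,\mathbb E\|\mathcal S\|_1 .
$$

The vector $\hat t'$ is independent of $X_j$, so $\mathbb EZ'=0$. Apply the second bound in (10) to $v=\hat t'$, which has norm at most $\sqrt M$, and to the coordinate vectors. Since $\delta\sqrt M\le\epsilon$,

$$
\Phi(t)\le CN(\epsilon+\delta\sqrt M)\,\eta\sqrt L/\Psi_2\le C\epsilon N\eta\sqrt L/\Psi_2 .\tag{13}
$$

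Together, (11)–(13) imply $\eta\ge c_1\mathcal R_0$ for an absolute constant $c_1>0$. For $\eta=\min\{\lambda,c_1\mathcal R_0/2\}$, the assumption of Step 2 must therefore fail. So some model has expected loss greater than $\eta/160$. ∎

## E. Some Useful Theorems

All dimensions below are $(Nd)^{O(1)}$.

**Fact 20 (Matrix Bernstein; [21, Theorem 1.6]).** Let $Z$ be a random matrix or vector with $\|Z\|\le\beta$ and $\max\{\|\mathbb EZZ^\top\|,\|\mathbb EZ^\top Z\|\}\le v$. W.h.p. the average of $n$ independent copies of $Z$ is within $\lessapprox\sqrt{v/n}+\beta/n$ of $\mathbb EZ$.

For $n\le N$, it is enough that $\|Z\|\le\beta$ holds w.h.p. Indeed, replacing $Z$ by $Z\,\mathbf 1\{\|Z\|\le\beta\}$ then changes no sample w.h.p., and does not increase $v$. It moves the mean by at most $\sqrt{v\,\mathbb P(\|Z\|>\beta)}\le\sqrt{v/n}$.

**Fact 21 (Random matrices and tensors).**

(a) [22, Theorem 4.6.1] Let $X$ be an $n_1\times n_2$ matrix with independent, centered, isotropic rows of subgaussian norm $O(1)$. With probability at least $1-2e^{-t^2}$, every unit vector $v$ satisfies $\big|\|Xv\|-\sqrt{n_1}\big|\le C(\sqrt{n_2}+t)$.

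(b) By (a) and rotation invariance, a standard Gaussian matrix $\Xi$ and fixed matrices $X,W$ satisfy, w.h.p.,

$$
\|X^\top\Xi W\|\lessapprox\|X\|\,\|W\|\sqrt{\mathrm{rank}\,X+\mathrm{rank}\,W}.
$$

(c) [20] A $k\times k\times k$ tensor with independent standard Gaussian entries has operator norm $\lessapprox\sqrt k$ w.h.p.
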